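# Gaussian Reduction and Asymptotically Exact Quasi-Bayesian Inference for Grouped Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-posterior treats a loss as if it were a negative log-likelihood. I show that panel data can be transformed so that a quadratic loss is one, up to a vanishing error. The transformation is randomized and does not use the error distributions. It maps $N$ independent time series of length $T$ into statistics that are jointly close, in total variation, to independent normal vectors centered at the true coefficients. Their covariance is known, and need only exceed a bound on the sampling variance by a fixed factor arbitrarily close to one. In linear models with a regular exogenous design and bounded martingale difference errors, the distance is at most $CNe^{-cT}$. Both the variance threshold and the order $T\asymp\log N$ are sharp. In GMM models with geometrically mixing data and smooth, strongly identified population moments, $N$ may grow like any power of $T$, given enough moments and derivatives. No separation between groups is required. Consequently, credible sets for the partition and the number of groups are asymptotically calibrated under the prior. With a known number of groups and randomly drawn memberships, a Bernstein–von Mises theorem holds for groups that are only $T^{-1/2}$ apart.

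**Keywords:** latent groups, quasi-Bayes, learning rate, comparison of experiments

**JEL:** C11, C14, C23, C38

## 1 Introduction

When a panel is too short to reveal which unit belongs to which group, uncertainty about the groups should enter every subsequent inference. Bayes' rule does this, but it needs a likelihood. Economists rarely have one, because the errors may be skewed, heteroskedastic and serially dependent in ways that differ across units.

Huang (2023) proposes to replace the likelihood by an exponentiated loss, tempered by a learning rate. That paper studies consistency and contraction for well-separated groups, reports good coverage in simulations with frequent misclassification, and leaves distribution theory open. The underlying question is whether probabilities computed from a loss can be trusted when the groups cannot be recovered.

The obstacle is that overlapping groups are disentangled through the *shape* of the sampling distribution of the unit-level estimates. A quadratic loss asserts that this shape is normal with a given variance. The central limit theorem makes the assertion nearly true for each unit, but the errors accumulate over units. With skewed disturbances the joint approximation fails once $N/T\to\infty$, at every learning rate.

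This paper removes the obstacle by changing the statistic that enters the loss. From the time series of unit $i$, I construct a vector $Z_i$ such that

$$\text{Law}(Z_1,\dots,Z_N)\approx\bigotimes_{i=1}^N\mathcal N(\beta_i^0,S/T)\quad\text{in total variation}.\tag{1}$$

Here $\beta_i^0$ is the true coefficient and $S$ is chosen by the researcher, above the asymptotic variance of the unit-level estimator. There are three results.

1. In linear models with a regular exogenous design and bounded martingale difference errors, the error in (1) is at most $CNe^{-cT}$. With sub-Gaussian errors it is at most $CNe^{-c\sqrt T}$ (Theorem 2).
2. No transformation achieves (1) uniformly if $S$ is below the sampling variance, or if $T$ is below a small multiple of $\log N$. Both failures occur already for binary outcomes (Theorem 3).
3. In nonlinear GMM models, (1) holds under the mixing and growth conditions of Huang (2023), together with the smoothness, identification and moment conditions of Assumption 3 (Theorem 4).

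The coefficients $\beta_i^0$ need have no group structure. Since (1) concerns the joint law of all $N$ statistics, it applies to every prior and every object of interest at once. The quasi-posterior built from the $Z_i$ is the true posterior of the experiment on the right of (1). It inherits that posterior's calibration (Corollary 1) and its Bernstein–von Mises property for overlapping groups (Theorem 5).

The construction starts from an exactly unbiased estimator of the normal density centered at the unknown coefficient. This estimator integrates to one but takes negative values. The main step shows that its negative part is exponentially small as soon as the nominal variance exceeds the true variance by a fixed factor. One can therefore sample from it.

Section 2 gives an example, Section 3 the general method, and Section 4 the theorems. Section 5 discusses limitations. The proofs are in the Appendix.

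### 1.1 Related Literature

First, the paper concerns inference with latent groups. The normal limits of Bonhomme and Manresa (2015) and Su et al. (2016) rest on consistent classification. The selective tests of Gao et al. (2024) and Chen and Witten (2023) dispense with separation and are exact for Gaussian data with known covariance. Chen and Gao (2026) address unknown covariance. Akgün and Okui (2025) develop selective tests for panels and allow non-Gaussian errors as $T\to\infty$ with $N$ fixed. Approximation (1) supplies a Gaussian model with known covariance when $N$ is far larger than $T$.

Second, there are other ways to handle noise in unit-level estimates. Bias corrections remove leading terms for particular functionals (Fernández-Val and Lee, 2013; Dhaene and Jochmans, 2015; Jochmans and Weidner, 2024). Nonparametric mixture methods work with fixed $T$, but use independent measurements whose distributions are common within each group (Hall and Zhou, 2003; Bonhomme et al., 2016). Sandwich corrections and learning rate calibration adjust the spread of a misspecified posterior (Müller, 2013; Syring and Martin, 2019).

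Third, (1) is a deficiency bound in the sense of Le Cam (1986), with the error distributions as nuisance parameters. The Gaussian approximations I know in that tradition, such as Grama and Nussbaum (2002) and Carter (2002), start from a specified family and have polynomial accuracy. Manufacturing a statistic of known scale from data of unknown variance goes back to Stein (1945).

Finally, several ingredients are borrowed. The product with a Poisson number of factors is the Poisson estimator (Wagner, 1987; Beskos et al., 2006). Simulating one law from samples of an unknown one is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). Chen et al. (2026) use such ideas to sample with high accuracy from noisy gradients. Closest in method, Lou et al. (2024) obtain reductions between specified models by truncating signed kernels. I also use the saddlepoint method (Daniels, 1954) and unbiased estimation of polynomials from independent subsamples (Halmos, 1946). To my knowledge, what is new is a reduction that combines unknown error laws, exponential accuracy and an arbitrarily small loss of precision.

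## 2 Illustrative example

Let $y_{it}=\beta_i^0+u_{it}$, where $\beta_i^0$ takes one value per group. The errors are bounded. Given their past, they have mean zero and variance at most $\sigma^2$.

### 2.1 Existing methods

The least squares quasi-posterior with learning rate $\psi$ and prior $\pi$ is proportional to

$$\exp\Big[-\psi T\sum_i(\bar y_i-\beta_{\gamma_i})^2\Big]\pi(\boldsymbol\beta,\boldsymbol\gamma),$$

where $\gamma_i$ is the group of unit $i$. This would be the true posterior if $\bar y_i\sim\mathcal N(\beta_i^0,1/(2\psi T))$.

Suppose the errors are i.i.d. with third moment $\kappa\ne0$. Then $N^{-1/2}\sum_i\{\sqrt T(\bar y_i-\beta_i^0)\}^3$ has mean $\kappa\sqrt{N/T}$ and bounded variance. In the normal model its mean is zero. For any fixed $\psi$, the total variation distance between the two models therefore tends to one when $N/T\to\infty$.

### 2.2 Gaussian reduction

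Let $v_1,v_2,\dots$ be recentered and rescaled observations with conditional mean $\mu$. Let $M$ be an independent Poisson variable with mean $\nu$. Whatever the distributions of the $v_j$,

$$\mathbb E\Big[e^{-\omega^2/2}\prod_{j\le M}(1+\mathrm i\omega v_j)\Big]=e^{-\omega^2/2}\,\mathbb E(1+\mathrm i\omega\mu)^M=e^{\mathrm i\omega\nu\mu-\omega^2/2}.$$

The right side is the characteristic function of $\mathcal N(\nu\mu,1)$. If the expression in brackets were itself a characteristic function, a draw from it would be exactly normal.

Heuristically, the bracket is close to $\exp[\mathrm i\omega\sum v_j-(1-\sum v_j^2)\omega^2/2]$. A draw is thus the usual sum plus noise that tops its variance up to one, while the remaining terms cancel all higher cumulants. This suggests that the construction works when $\sum v_j^2<1$, which corresponds to $\psi<1/(2\sigma^2)$. Lemma 1 makes this precise.

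## 3 General methodology

### 3.1 Modeling framework

Unit $i$ has data $w_{i1},\dots,w_{iT}$ and coefficient $\beta_i^0\in\mathbb R^d$. Units are independent and $d$ is fixed. Choose a positive definite matrix $W$ and a learning rate $\psi$, and put $S=(2\psi W)^{-1}$. For any prior $\pi$ on $\theta=(\boldsymbol\beta,\boldsymbol\gamma)$, possibly with a random number of groups, define

$$\Pi_{NT}(d\theta)\propto\exp\Big[-\psi T\sum_{i=1}^N(Z_i-\beta_{\gamma_i})^\top W(Z_i-\beta_{\gamma_i})\Big]\pi(d\theta).\tag{2}$$

This belongs to the class of Huang (2023), so the samplers described there apply. For a class $\mathcal P$ of laws of the panel, the reduction error is

$$\Delta_{NT}=\sup_{P\in\mathcal P}d_{TV}\Big(\text{Law}_P(Z_1,\dots,Z_N),\ \bigotimes_i\mathcal N(\beta_i^0,S/T)\Big).$$

### 3.2 Implementation details

Fix $\epsilon\in(0,1/6)$ and drop the index $i$. The first $T_0=\lfloor\epsilon T\rfloor$ periods give a pilot estimate $\tilde\beta$. The other periods are cut into blocks, which give nearly unbiased estimates $Y_1,\dots,Y_n$ of $\beta^0-\tilde\beta$. I call these *replicates* and construct them in Sections 4.1 and 4.2.

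Let $\varphi$ be the standard normal density on $\mathbb R^d$, and define

$$k(z\mid v_1,\dots,v_m)=\prod_{j=1}^m(1-v_j^\top\nabla)\,\varphi(z).\tag{3}$$

This function integrates to one and is affine in each $v_j$. It equals $p(z)\varphi(z)$, where the polynomial $p$ is computed from $p=1$ by the recursion $p\leftarrow(1+v_j^\top z)p-v_j^\top\nabla p$.

**Algorithm 1** (Gaussian reduction, run independently for each unit)

1. Set $\nu=(1-\epsilon)n$ and $v_j=\sqrt T\,S^{-1/2}Y_j/\nu$.
2. Draw $M\sim\text{Poisson}(\nu)$.
3. Draw $X$ from the density proportional to the positive part of $k(\cdot\mid v_1,\dots,v_{\min(M,n)})$.
4. Return $Z=\tilde\beta+S^{1/2}X/\sqrt T$.

### 3.3 Learning rate selection

Let $\Sigma_i/T$ be the asymptotic variance of the unit-level estimator, or a bound on it. The theorems require $\Sigma_i\preceq(1-6\epsilon)S$. Equivalently,

$$\psi\le(1-6\epsilon)\psi^*,\qquad\psi^*=\frac1{2\max_i\lambda_{\max}(W\Sigma_i)}.$$

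Every such learning rate is valid, because Algorithm 1 supplies the noise that the learning rate asserts. A smaller $\psi$ only costs precision. When no variance bound is available, Theorem 4(b) estimates one for each unit.

## 4 Asymptotic properties

I first give a finite-sample bound under high-level conditions, and then verify them for two classes of models.

**Assumption 1.** *There are a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$, a constant $b\ge n^{-1/2}$ and an $\mathcal F_0$-measurable vector $\mu$ such that:*

*A. (Small increments). Each $v_j$ is $\mathcal F_j$-measurable and $\|v_j\|\le b$.*

*B. (Centering). $n\|\mu\|^2\le\epsilon^2/8$.*

Write $\mathbb E_{j-1}$ for expectation given $\mathcal F_{j-1}$.

**Theorem 1.** Under Assumption 1, there are $C,c>0$ depending only on $(d,\epsilon)$ such that

$$\begin{aligned}\mathbb E\,d_{TV}\big(\text{Law}(X\mid\mathcal F_0),\mathcal N(\nu\mu,I)\big)\le{}&Ce^{-c/b^2}+\mathbb P\Big(\sum_{j\le n}\mathbb E_{j-1}v_jv_j^\top\not\preceq(1-\epsilon)I\Big)\\&+\frac1b\sum_{j\le n}\mathbb E\|\mathbb E_{j-1}v_j-\mu\|.\end{aligned}\tag{4}$$

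The last two terms vanish for conditionally unbiased replicates that respect the variance bound. A Berry–Esseen bound for independent increments of this size would be of order $b$. Here the error is $e^{-c/b^2}$, and the conditional variances need not be known, constant or convergent.

### 4.1 Linear models

Let $y_{it}=x_{it}^\top\beta_i^0+u_{it}$. Fix constants $K$ and $\sigma^2$, an integer $L$ and a positive definite matrix $Q$. Divide time into consecutive blocks of length $L$. Call a block *regular* for unit $i$ if $\sum_tx_{it}x_{it}^\top\succeq LQ$ on that block.

**Assumption 2** (Linear model)**.**

*A. The regressors are nonrandom with $\|x_{it}\|\le K$, and every unit has at least $(1-\epsilon/2)T/L$ regular blocks.*

*B. Errors are independent across units. Given its own past, $u_{it}$ has mean zero, variance at most $\sigma^2$, and moment generating function at most $e^{K^2s^2/2}$ for all real $s$.*

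*C. $\sigma^2Q^{-1}\preceq(1-6\epsilon)S$.*

Strictly exogenous regressors are covered by conditioning on them. A fixed effect is one more coordinate of $\beta_i^0$, which can be dropped from $Z_i$ afterwards.

Let $\tilde\beta$ be the average of the OLS estimates from the regular blocks within the pilot periods. Let $\hat\beta_1,\dots,\hat\beta_n$ be the OLS estimates from the regular blocks after $T_0$, and set

$$Y_j=(\hat\beta_j-\tilde\beta)\,\mathbf 1\{\|\hat\beta_j-\tilde\beta\|\le T^{1/4}\}.$$

**Theorem 2.** Over the class defined by Assumption 2, $\Delta_{NT}\le CNe^{-c\sqrt T}$. Over the subclass with $|u_{it}|\le K$,

$$\Delta_{NT}\le CNe^{-cT}.$$

The constants depend only on $(d,\epsilon,K,L,Q,S)$.

With bounded errors, a large multiple of $\log N$ periods is therefore enough. The next result shows that neither this order nor the threshold $\psi^*$ can be improved. It uses a submodel with $Q=\sigma^2=1$, in which $\psi>\psi^*$ means $S<1$.

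**Theorem 3** (Sharpness)**.** Let $\mathcal P$ consist of the panels with independent $y_{it}\in\{-1,1\}$ and $\mathbb Ey_{it}=\beta_i^0\in[-1/2,1/2]$. Let $(Z_1,\dots,Z_N)$ be any randomized function of the whole panel.

(a) If $S<1$, then $\liminf_{T\to\infty}\Delta_{NT}\ge\Phi(S^{-1/2})-\Phi(1)>0$, where $\Phi$ is the normal distribution function.

(b) For any $S$, if $T\le(\log N)/(32\pi^2S)$, then $\Delta_{NT}\ge1/2-e^{-\sqrt N/2}$.

### 4.2 GMM-type estimators

Let $m(w;\beta)$ be a moment function and $m_i(\beta)=\mathbb Em(w_{it};\beta)$. Let $\mathcal B$ be a compact convex set containing every $\beta_i^0$, and let $\mathcal B^+$ be its closed unit neighborhood.

**Assumption 3** (GMM)**.** *For constants $K$, $\rho<1$, $q\ge\max\{6,d+1\}$ and an integer $r\ge2q+1$, and for all $i$ and $\beta\in\mathcal B^+$:*

*A. Units are independent. Each series is strictly stationary and strongly mixing, with $\alpha(\tau)\le K\rho^\tau$.*

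*B. $\mathbb E\|m(w_{it};\beta)\|^q\le K$ and $\mathbb E\|m(w_{it};\beta)-m(w_{it};\beta_i^0)\|^2\le K\|\beta-\beta_i^0\|$.*

*C. $m_i(\beta_i^0)=0$ and $\|m_i(\beta)\|\ge\|\beta-\beta_i^0\|/K$.*

*D. $m_i$ has continuous partial derivatives up to order $r$, bounded by $K$.*

*E. $N^2\le KT^{q/2-1}$.*

Parts A and E are the dependence and growth conditions of Huang (2023). Parts C and D are stronger than the corresponding conditions there, but nothing is assumed about separation or group sizes. Only the population moment has to be smooth, so $m$ may be discontinuous, as in quantile regression.

Fix a positive definite weighting matrix $\Omega$. Let $H_i$ be the Jacobian of $m_i$ at $\beta_i^0$ and $V_i$ the long-run variance of $m(w_{it};\beta_i^0)$. The usual sandwich variance is

$$\Sigma_i=A_iV_iA_i^\top,\qquad A_i=(H_i^\top\Omega H_i)^{-1}H_i^\top\Omega.$$

Blockwise GMM estimates are too biased to serve as replicates. I instead approximate $\beta^0-\tilde\beta$ by a polynomial in finitely many expectations and estimate that polynomial. Set

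$$h=T^{-1/12},\qquad\delta=T^{-1/4}/\log T,\qquad\ell=\lceil\sqrt T\rceil.$$

*Pilot.* Let $\hat m_0$ be the sample moment over the pilot periods, and let $\tilde\beta$ minimize $\|\hat m_0\|$ on $\delta\mathbb Z^d\cap\mathcal B^+$. Let $\hat H$ be the forward-difference Jacobian of $\hat m_0$ at $\tilde\beta$ with step $h$. Put $\hat A=(\hat H^\top\Omega\hat H)^{-1}\hat H^\top\Omega$, or zero if the inverse does not exist.

*Polynomial.* Let $L_\xi$ be the tensor-product Lagrange basis on the nodes $\xi\in\{0,\dots,r-1\}^d$. For a family $e=(e_\xi)$ of $d$-vectors, define $\Psi_e(x)=-\sum_\xi L_\xi(x)e_\xi$. Let $R(e)$ be the $r$-th iterate of $\Psi_e$ started at zero. It is a polynomial in $e$, of some degree $D$. Since

$$\Psi_e(x)=-e_0-\sum_\xi\{L_\xi(x)-L_\xi(0)\}e_\xi,$$

induction shows that every monomial of $R(e)+e_0$ has degree at least two and contains a coordinate of $e_0$.

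*Replicates.* Cut the periods after $T_0$ into as many blocks as possible. Each block consists of $D$ sub-blocks of length $\ell$, and each sub-block is preceded by $\lceil\log^2T\rceil$ unused periods. With $\hat m_{js}$ the sample moment on sub-block $s$ of block $j$, put

$$\hat e_\xi^{js}=h^{-1}\hat A\operatorname{cl}\big(\hat m_{js}(\tilde\beta+h\xi)\big)-\xi,\qquad\operatorname{cl}(x)=x\,\mathbf 1\{\|x\|\le h\log T\}.$$

Obtain $Y_j$ from $hR(e)$ as follows. Replace the linear term $-e_0$ by $-D^{-1}\sum_s\hat e_0^{js}$. In every other monomial, evaluate the $s$-th factor at $\hat e^{js}$.

**Theorem 4.** Let Assumption 3 hold and $T\to\infty$.

(a) Over the laws with $\Sigma_i\preceq(1-6\epsilon)S$ for all $i$, $\Delta_{NT}\to0$.

(b) Without a known variance bound, there are data-driven matrices $\hat S_i$ with

$$\max_i\big\|\hat S_i-(\Sigma_i+\epsilon I)/(1-6\epsilon)\big\|\xrightarrow{p}0.$$

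Run Algorithm 1 with $\hat S_i$ on the replicates not used to compute it. Then the expected total variation distance between the law of $(Z_i)_i$ given $(\hat S_i)_i$ and $\bigotimes_i\mathcal N(\beta_i^0,\hat S_i/T)$ tends to zero, uniformly over the class.

### 4.3 The quasi-posterior

In this subsection $S$ is nonrandom. The *Gaussian model* is the right side of (1), and $Z=(Z_1,\dots,Z_N)$.

**Corollary 1.** (a) For any decision rule based on $Z$ and any loss with values in $[0,1]$, the risk under $P\in\mathcal P$ is within $\Delta_{NT}$ of the risk in the Gaussian model.

(b) Draw $\theta^0$ from $\pi$. Given $\theta^0$, let the panel follow any law in $\mathcal P$ with these coefficients. Then every measurable set $\mathcal C(Z)$ of parameter values satisfies

$$\big|\mathbb P(\theta^0\in\mathcal C(Z))-\mathbb E\,\Pi_{NT}(\mathcal C(Z))\big|\le2\Delta_{NT}.$$

Part (b) covers membership probabilities, credible sets of partitions and the number of groups. The error distributions may depend on $\theta^0$ in any way that $\mathcal P$ allows.

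Part (a) transfers frequentist guarantees. For example, a post-clustering test of level $\alpha$ in the Gaussian model, applied to $Z$, rejects a true selected null with overall probability at most $\alpha+\Delta_{NT}$.

Part (a) also bounds the cost of not knowing the likelihood. Take $x_{it}=1$, $Q=1$ and $K\ge\sigma$ in Assumption 2. The class then contains i.i.d. normal errors, for which the $\bar y_i$ are sufficient. For every loss in $[0,1]$ concerning the coefficients, the minimax risk is thus at least the Gaussian one with variance $\sigma^2/T$. It is at most the Gaussian one with variance $\sigma^2/\{(1-6\epsilon)T\}$, plus $\Delta_{NT}$.

The last result gives frequentist coverage when the groups overlap.

**Assumption 4** (Overlapping groups)**.**

*A. $G$ is known, and memberships are i.i.d. with positive probabilities $\eta_g^0$. Given the memberships, the panel has a law in a class with $\Delta_{NT}\to0$.*

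*B. Group $g$ has coefficient $\beta^*+\zeta_g^0/\sqrt T$, where $\beta^*$ and the $\zeta_g^0$ are fixed and unknown. The first coordinates of the $\zeta_g^0$ are strictly increasing.*

*C. Under the prior, memberships are i.i.d. given Dirichlet weights $\eta$. Independently, the $\beta_g$ are i.i.d. with a density that is continuous and positive at $\beta^*$.*

*D. $N,T\to\infty$ and $\log T=o(N)$.*

Order the groups by first coordinate. Let $\vartheta$ collect $\zeta_g=\sqrt T(\beta_g-\beta^*)$ for $g\le G$ and $\eta_g$ for $g<G$. Let $J$ be the Fisher information of the mixture $\sum_g\eta_g\mathcal N(\zeta_g,S)$ at the true value $\vartheta^0$.

**Theorem 5** (Bernstein–von Mises)**.** Under Assumption 4, there are random vectors $\hat\vartheta$ with $\sqrt N(\hat\vartheta-\vartheta^0)\Rightarrow\mathcal N(0,J^{-1})$ and

$$d_{TV}\Big(\Pi_{NT}\big(\sqrt N(\vartheta-\hat\vartheta)\in\cdot\big),\ \mathcal N(0,J^{-1})\Big)\xrightarrow{p}0.$$

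In particular, equal-tailed credible intervals for each coordinate of $\beta_g$ have asymptotically nominal coverage and length of order $(NT)^{-1/2}$.

## 5 Discussion

Under Assumption 2 or 3, any learning rate a fixed fraction below $\psi^*$ can be made the correct one by transforming the data. Inference on latent groups then reduces to inference in a normal mixture with known covariance.

The results have limits. They concern the quasi-posterior (2), and do not validate the untransformed loss or its bootstrap calibration. The statistic $Z_i$ is randomized, and units must be independent. The boundary case $\psi=\psi^*$ is not settled, and the panel length is shown to be sharp only for bounded errors. The constants are not optimized, and I make no claim about accuracy in very short panels.

## References

Akgün, O. and Okui, R. (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

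Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 68.

Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. *JRSS B*, 78.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. Preprint.

Chen, Y. T. and Gao, L. L. (2026). Selective inference for clustering under unknown covariance. arXiv:2610.17458.

Chen, Y. T. and Witten, D. M. (2023). Selective inference for k-means clustering. *JMLR*, 24.

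Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies*, 82.

Fernández-Val, I. and Lee, J. (2013). Panel data models with nonadditive unobserved heterogeneity. *Quantitative Economics*, 4.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3.

Gao, L. L., Bien, J., and Witten, D. (2024). Selective inference for hierarchical clustering. *JASA*, 119.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, 11.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31.

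Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Huang, J. (2023). Quasi-Bayesian inference for grouped panels. Working paper, Universitat Pompeu Fabra.

Jochmans, K. and Weidner, M. (2024). Inference on a distribution from noisy draws. *Econometric Theory*, 40.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica*, 81.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15.

Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Annals of Probability*, 24.

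Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16.

Su, L., Shi, Z., and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica*, 84.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika*, 106.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Proofs

The constants $C,c>0$ may change from line to line. All bounds are uniform over units and over the class considered.

### A.1 List of lemmas

**Lemma 1** (Near positivity)**.** For each $d$ and $\epsilon\in(0,1)$ there are $b_0,C,c>0$ with the following property. If $\max_j\|v_j\|\le b\le b_0$ and $\sum_{j\le m}v_jv_j^\top\preceq(1-\epsilon)I$, then the negative part of (3) satisfies $\int k^-\le Ce^{-c/b^2}$.

**Lemma 2** (Poisson truncation)**.** Let $n\|\mu\|^2\le\epsilon^2/2$, $\nu=(1-\epsilon)n$, $p_m=e^{-\nu}\nu^m/m!$ and $k_m=(1-\mu^\top\nabla)^m\varphi$. Then $\sum_{m\ge0}p_mk_m=\varphi(\cdot-\nu\mu)$ in $L^1$, and

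$$\sum_{m>n}p_m\le\sum_{m>n}p_m\|k_m\|_1\le4\epsilon^{-2}e^{-n\epsilon^2/4}.$$

**Lemma 3** (Freedman's inequality)**.** If the $U_j$ are martingale differences with $|U_j|\le a$, then for $x,w>0$,

$$\mathbb P\Big(\Big|\sum_jU_j\Big|\ge x,\ \sum_j\mathbb E_{j-1}U_j^2\le w\Big)\le2\exp\Big[-\frac{x^2}{2(w+ax)}\Big].$$

**Lemma 4** (Mixing inequalities)**.** (a) If $U$ and $V$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\text{Cov}(U,V)|$ is at most $4\alpha\|U\|_\infty\|V\|_\infty$ and at most $8\alpha^{1/2}\|U\|_4\|V\|_4$.

(b) If the $U_t$ are centered, $\alpha(\tau)\le K\rho^\tau$ and $2<q_0<q$, then $\mathbb E|\sum_{t\le\ell}U_t|^{q_0}\le C\ell^{q_0/2}\max_t\|U_t\|_q^{q_0}$. Here $C$ depends only on $(K,\rho,q_0,q)$.

**Remark 1.** Lemma 3 is from Freedman (1975, Theorem 1.6). Lemma 4(a) is in Hall and Heyde (1980, Appendix III), and Lemma 4(b) follows from Shao and Yu (1996, Theorem 4.1). Lemmas 1 and 2 are proved in Section A.6.

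### A.2 Proof of the general result

*Proof* (of Theorem 1). Enlarging $C$, we may assume that $b$ is smaller than any given constant depending on $(d,\epsilon)$. Note that $\|\mu\|\le b$. The modifications in Steps 1 and 2 are used only in the analysis.

*Step 1: exact means.* Let $\beta_j=\mu-\mathbb E_{j-1}v_j$. Using an independent uniform variable, which we add to $\mathcal F_j$ and the later $\sigma$-fields, set

$$v_j'=\mu+b\beta_j/\|\beta_j\|\quad\text{with probability }\frac{\|\beta_j\|}{b+\|\beta_j\|},$$

and $v_j'=v_j$ otherwise. Then $\mathbb E_{j-1}v_j'=\mu$ and $\|v_j'\|\le2b$. The probability that $v_j'\ne v_j$ for some $j$ is at most the last term of (4).

*Step 2: a sure variance bound.* Put $v_j''=v_j'$ if $\sum_{s<j}v_s'v_s'^\top\preceq(1-\epsilon/2)I$, and $v_j''=\mu$ otherwise. The switch is predictable, so $\mathbb E_{j-1}v_j''=\mu$. It is also permanent, so for small $b$,

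$$\sum_{j\le n}v_j''v_j''^\top\preceq(1-\epsilon/2+4b^2+n\|\mu\|^2)I\preceq(1-\epsilon/4)I.\tag{5}$$

Each entry of $\sum_j(v_jv_j^\top-\mathbb E_{j-1}v_jv_j^\top)$ is a martingale with increments at most $2b^2$. On the event $\sum_j\mathbb E_{j-1}v_jv_j^\top\preceq(1-\epsilon)I$, its conditional variances sum to at most $b^2$. Apply Lemma 3 to each entry with $x=\epsilon/(2d)$. The probability that this event occurs while $\sum_jv_jv_j^\top\not\preceq(1-\epsilon/2)I$ is at most $Ce^{-c/b^2}$.

Hence $\mathbb P(v''\ne v)$ is bounded by the right side of (4). It remains to analyze the algorithm with input $v''$.

*Step 3: the output density.* For $m\le n$, write $\hat k_m=k(\cdot\mid v_1'',\dots,v_m'')$. Since $k$ is affine in each argument, conditioning successively on $\mathcal F_{m-1},\dots,\mathcal F_0$ gives $\mathbb E[\hat k_m\mid\mathcal F_0]=k_m$. Since $\int\hat k_m=1$, (5) and Lemma 1 give

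$$\Big\|\hat k_m^+\Big/\!\int\hat k_m^+-\hat k_m\Big\|_1\le2\int\hat k_m^-\le Ce^{-c/b^2}.$$

The conditional density $f$ of the output given $\mathcal F_0$ therefore satisfies

$$\Big\|f-\sum_{m\le n}p_mk_m\Big\|_1\le Ce^{-c/b^2}+\sum_{m>n}p_m.$$

Lemma 2 and $n\ge b^{-2}$ yield $\|f-\varphi(\cdot-\nu\mu)\|_1\le Ce^{-c/b^2}$. ■

### A.3 Proofs for linear models

*Proof* (of Theorem 2). We may assume $T$ is large. Fix a unit. By Assumption 2.A, the pilot contains at least $\epsilon T/(2L)-2$ regular blocks, and $(1-2\epsilon)T/L\le n\le T/L$. Let $\mathcal F_0$ be generated by the pilot periods, and $\mathcal F_j$ by the data through the block that gives $\hat\beta_j$.

On a regular block, the OLS error is a linear combination of $L$ errors with bounded nonrandom coefficients. Given the past, it has mean zero and variance at most $\sigma^2Q^{-1}/L$, and it is sub-Gaussian with a bounded parameter. By the Chernoff bound, for any fixed $c_1>0$ the event $E=\{\|\tilde\beta-\beta^0\|\le c_1\}$ has probability at least $1-Ce^{-cT}$.

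On $E$, let $\mu=\sqrt TS^{-1/2}(\beta^0-\tilde\beta)/\nu$. Off $E$, replace $\mu$ and all $v_j$ by zero, at a cost of $\mathbb P(E^c)$. We have $n\|\mu\|^2\le Cc_1^2\le\epsilon^2/8$ for small $c_1$. Truncation can only decrease $Y_jY_j^\top$, so

$$\sum_j\mathbb E_{j-1}v_jv_j^\top\preceq\Big[\frac{nT}{\nu^2L}(1-6\epsilon)+\frac{\epsilon^2}8\Big]I\preceq\Big[\frac{1-6\epsilon}{1-4\epsilon}+\frac{\epsilon^2}8\Big]I\preceq(1-\epsilon)I.$$

Assumption 1 holds with $b=CT^{-1/4}$. Truncation moves each conditional mean by at most $Ce^{-c\sqrt T}$, so (4) is at most $Ce^{-c\sqrt T}$. With bounded errors the truncation is inactive and $\|Y_j\|\le C$. We can then take $b=CT^{-1/2}$, and (4) is at most $Ce^{-cT}$.

On $E$, the last step of Algorithm 1 maps $\mathcal N(\nu\mu,I)$ to $\mathcal N(\beta^0,S/T)$. Summing the errors over independent units completes the proof. ■

*Proof* (of Theorem 3). (a) Compare $\beta_1^0=T^{-1/2}$ with $\beta_1^0=-T^{-1/2}$, holding the other coefficients fixed. The likelihood ratio exceeds one exactly when $\sum_ty_{1t}>0$. By the central limit theorem, the distance between the two laws of the panel tends to $2\Phi(1)-1$, and randomization cannot increase it. The two Gaussian laws are at distance $2\Phi(S^{-1/2})-1$. The triangle inequality gives the claim.

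(b) Put mass $2^{-T}\binom{T+1}j$ at $j/\{2(T+1)\}$ for $j=0,\dots,T+1$. The even $j$ define one probability distribution and the odd $j$ another. They give the same integral to every polynomial of degree at most $T$, because its $(T+1)$-th difference vanishes. The probability of any outcome sequence is such a polynomial in $\beta_i^0$. Drawing the coefficients i.i.d. from either distribution therefore gives the same law for the panel, and hence for $Z$.

In the Gaussian model, $\cos\{2\pi(T+1)Z_i\}$ has mean $a$ under the first distribution and $-a$ under the second, where

$$a=e^{-2\pi^2S(T+1)^2/T}\ge e^{-8\pi^2ST}\ge N^{-1/4}.$$

By Hoeffding's inequality, the sign of the sum over $i$ errs with probability at most $e^{-Na^2/2}$ in each case. Thus $2\Delta_{NT}\ge1-2e^{-\sqrt N/2}$. ■

### A.4 Proof for the GMM-type criterion

*Proof* (of Theorem 4). Fix a unit and write $m,H,A,V,\Sigma,\beta^0$ for $m_i,H_i,A_i,V_i,\Sigma_i,\beta_i^0$. Let $q_0=q-1/4$, so that $q_0>d$. By Lemma 4(b), a sample moment $\hat m$ over $t$ consecutive periods satisfies, at any nonrandom $\beta\in\mathcal B^+$,

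$$\mathbb E\|\hat m(\beta)-m(\beta)\|^{q_0}\le Ct^{-q_0/2}.\tag{6}$$

*Pilot.* Consider the event that

$$\|\hat m_0(\beta)-m(\beta)\|\le\frac{\delta+\|\beta-\beta^0\|}{2K}\quad\text{at every grid point }\beta.$$

By (6), it fails with probability at most

$$CT^{-q_0/2}\sum_\beta(\delta+\|\beta-\beta^0\|)^{-q_0}\le C(\sqrt T\delta)^{-q_0}.$$

On this event, the grid point nearest $\beta^0$ has $\|\hat m_0\|\le C\delta$. Assumption 3.C then gives $\|\tilde\beta-\beta^0\|\le C\delta$. So $\tilde\beta$ lies in a nonrandom set of boundedly many points.

Let $E$ require in addition that $\|\hat m_0-m\|\le\delta$ at each of these points shifted by $h$ along each axis. By (6) and Assumption 3.E,

$$N\,\mathbb P(E^c)\le CT^{q/4-1/2}\,T^{-q_0/4}(\log T)^{q_0}\to0.\tag{7}$$

On $E$ we have $\hat H=H+O(h+\delta/h)=H+O(h)$. The singular values of $H$ are at least $1/K$ by Assumption 3.C. Hence $\hat A=A+O(h)$ and $\hat AH=I+O(h)$. From now on we work on $E$, setting the replicates and their target mean to zero elsewhere.

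*Polynomial approximation.* Let $F(x)=h^{-1}\hat Am(\tilde\beta+hx)$ and $e_\xi=F(\xi)-\xi$. Expanding $m$ around $\beta^0$ gives $e_\xi=O(h)$.

On bounded sets, $F$ is within $O(h^{r-1})$ of its Taylor polynomial of degree $r-1$. Interpolation reproduces that polynomial and the identity map. Thus, on the unit ball,

$$F(x)=x-\Psi_e(x)+O(h^{r-1}).$$

The point $x^0=(\beta^0-\tilde\beta)/h$ lies in this ball and solves $F(x^0)=0$, so $x^0=\Psi_e(x^0)+O(h^{r-1})$. The map $\Psi_e$ sends the ball into itself with Lipschitz constant $O(h)$. After $r$ iterations,

$$hR(e)=\beta^0-\tilde\beta+O(h^r).\tag{8}$$

*Independent sub-blocks.* Hold the pilot fixed, and let $Y^\circ$ be a replicate computed from $D$ independent copies of a sub-block. In this step, expectations refer to those copies.

At each node, $\|m(\tilde\beta+h\xi)\|\le Ch$. For large $T$, clipping can therefore occur only when $\|\hat m-m\|\ge\|\hat m\|/2\ge h$. By (6),

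$$\mathbb E\|\hat m-\operatorname{cl}(\hat m)\|^a\le Ch^a(h\sqrt\ell)^{-q_0}\le Ch^aT^{-q_0/6},\qquad a=1,2.\tag{9}$$

By independence, $\bar Y:=\mathbb EY^\circ=hR(\mathbb E\hat e)$. Combining (8), (9) and $r\ge2q+1$ gives

$$\|\tilde\beta+\bar Y-\beta^0\|\le CT^{-1/12-q_0/6}.\tag{10}$$

In particular, $\|\bar Y\|\le C\delta$.

Next, $\mathbb E\|\hat e_0\|^2\le C/(h^2\ell)$, and $\mathbb E\|\hat e_\xi\|^2\le C\{h^2+1/(h^2\ell)\}=o(1)$ for every $\xi$. Each nonlinear term of $Y^\circ$ is a constant times $h$ times a product of at least two independent factors, one of which is a coordinate of $\hat e_0$. Its second moment is therefore $o(1/\ell)$.

The linear term has mean $O(\delta)=o(\ell^{-1/2})$. By (9), clipping changes it by $o(\ell^{-1/2})$ in $L^2$. By Assumption 3.B and interpolation between $L^2$ and $L^q$, the $L^4$ norm of $m(w_t;\tilde\beta)-m(w_t;\beta^0)$ tends to zero. Lemma 4(a) then gives $\ell\,\text{Var}\,\hat m(\tilde\beta)=V+o(1)$. Hence

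$$\Gamma:=\mathbb EY^\circ Y^{\circ\top}=\frac{\Sigma+o(1)}{D\ell}.\tag{11}$$

*Serial dependence.* Let $\mathcal F_0$ be generated by the pilot and $\mathcal F_j$ by the data through block $j$. Let $f_s$ be a bounded nonrandom function of sub-block $s$ of block $j$. Then

$$\mathbb E\Big|\mathbb E_{j-1}\prod_sf_s-\prod_s\mathbb Ef_s\Big|\le4D\,\alpha(\lceil\log^2T\rceil)\prod_s\|f_s\|_\infty.$$

To see this, multiply the difference by its sign, which is $\mathcal F_{j-1}$-measurable, and apply Lemma 4(a) $D$ times.

For each of the boundedly many values of $\tilde\beta$, the entries of $Y_j$ and $Y_jY_j^\top$ are finite combinations of such products. The coefficients are bounded and $\mathcal F_0$-measurable, and the $f_s$ are bounded by powers of $\log T$. Therefore, for every $a>0$,

$$\mathbb E\|\mathbb E_{j-1}Y_j-\bar Y\|\mathbf 1_E+\mathbb E\|\mathbb E_{j-1}Y_jY_j^\top-\Gamma\|\mathbf 1_E=O(T^{-a}).\tag{12}$$

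*Part (a).* We have $nD\ell/T\to1-\epsilon$, so $n\asymp\sqrt T$. Assumption 1 holds for large $T$ with $b=Ch(\log T)^D$ and $\mu=\sqrt TS^{-1/2}\bar Y/\nu$, because $n\|\mu\|^2\le C\sqrt T\delta^2\to0$. By (11),

$$\frac{nT}{\nu^2}S^{-1/2}\Gamma S^{-1/2}\preceq\Big[\frac{1-6\epsilon}{(1-\epsilon)^3}+o(1)\Big]I\preceq(1-2\epsilon)I.$$

By (12) and Markov's inequality, all three terms of (4) are then smaller than any power of $1/T$.

Sum over units and use (7). The law of $(Z_i)_i$ is within $o(1)$ of a mixture of laws $\bigotimes_i\mathcal N(\beta_i',S/T)$, in which every $\|\beta_i'-\beta_i^0\|$ obeys the bound (10). By Pinsker's inequality, the squared distance of each such law from $\bigotimes_i\mathcal N(\beta_i^0,S/T)$ is at most

$$CNT\cdot T^{-1/6-q_0/3}\le CT^{(5-q)/12}\to0.$$

*Part (b).* Let $n_1=\lceil n/\log T\rceil$, and define

$$\hat\Sigma=\frac{D\ell}{n_1}\sum_{j\le n_1}Y_jY_j^\top,\qquad\hat S=\frac{\hat\Sigma+\epsilon I}{1-6\epsilon}.$$

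Apply Lemma 3, as in Step 2 of Section A.2, to the vectors $(D\ell/n_1)^{1/2}Y_j$, whose norms are $O(b\sqrt{\log T})$. With (11) and (12), this shows that $\mathbb P(E,\|\hat\Sigma-\Sigma\|>t)$ is smaller than any power of $1/T$ for each fixed $t>0$. Together with (7), this gives uniform consistency over units.

When $\|\hat\Sigma-\Sigma\|\le\epsilon$, we have $\Sigma\preceq(1-6\epsilon)\hat S$ and $\epsilon I\preceq\hat S\preceq CI$. This event and $\hat S$ are $\mathcal F_{n_1}$-measurable. Add the event to $E$ and repeat the argument for (a), with initial $\sigma$-field $\mathcal F_{n_1}$ and the remaining $n(1-o(1))$ replicates. ■

### A.5 Proofs for the quasi-posterior

*Proof* (of Corollary 1). Part (a) follows from the definition of total variation. For (b), the joint law of $(\theta^0,Z)$ is within $\Delta_{NT}$ of its Gaussian counterpart. There, (2) is the conditional law of $\theta^0$ given $Z$, so $\mathbf 1\{\theta^0\in\mathcal C(Z)\}-\Pi_{NT}(\mathcal C(Z))$ has mean zero. This variable takes values in $[-1,1]$. ■

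*Proof* (of Theorem 5). The assertions concern only the law of $Z$, so it suffices to prove them in the Gaussian model. There, the $X_i=\sqrt T(Z_i-\beta^*)$ are i.i.d. with density $p_{\vartheta^0}$, where $p_\vartheta(x)=\sum_g\eta_g\varphi_S(x-\zeta_g)$ and $\varphi_S$ is the $\mathcal N(0,S)$ density. Summing (2) over memberships gives a density for $\vartheta$ proportional to

$$\prod_i\frac{p_\vartheta}{p_{\vartheta^0}}(X_i)\cdot\pi(\eta)\prod_g\pi(\beta^*+\zeta_g/\sqrt T).\tag{13}$$

The functions $\varphi_S(\cdot-\zeta)$ at distinct $\zeta$, together with their first partial derivatives, are linearly independent. Indeed, after division by $\varphi_S$ they are polynomials times distinct exponentials. Hence $J$ is nonsingular, and $\vartheta^0$ is identified up to relabeling.

Let $U$ be a small compact ball around $\vartheta^0$. Compactify the parameter space by allowing $\zeta_g=\infty$, with zero component density. Then $p_\vartheta(x)$ is bounded and continuous in $\vartheta$, and $\mathbb E\log(p_\vartheta/p_{\vartheta^0})<0$ except at the relabelings of $\vartheta^0$.

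By monotone convergence, every other point has a neighborhood over which the supremum of this log ratio has negative mean. A finite cover and the law of large numbers show that, with probability tending to one, the likelihood ratio in (13) is at most $e^{-cN}$ outside the relabelings of $U$. The integral of (13) over that region is then at most $e^{-cN}T^{Gd/2}$.

Apply Jensen's inequality on a ball in $U$ where the Kullback–Leibler divergence is below $c/4$. It shows that the integral of (13) over $U$ is at least $e^{-cN/2}$ with probability tending to one. Since $\log T=o(N)$, the ordered parameter concentrates on $U$.

On $U$, the last product in (13) converges uniformly to a positive constant. The quasi-posterior is thus within $o_p(1)$ of the posterior for the fixed prior proportional to $\pi(\eta)\mathbf 1_U$.

Theorem 10.1 of van der Vaart (1998) now gives the two limits. It requires differentiability in quadratic mean, nonsingular information, a prior density continuous and positive at $\vartheta^0$, and uniformly consistent tests against the complement of each neighborhood. The mixture is smooth in $\vartheta$, and the tests exist because the model on $U$ is compact, continuous and identified (ibid., Lemma 10.6). The statement on intervals follows from convergence of quantiles. ■

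### A.6 Proofs of technical lemmas

*Proof* (of Lemma 1). Integration by parts gives, for complex $s$,

$$\int e^{s^\top z}k(z)\,dz=e^{s^\top s/2}\prod_j(1+s^\top v_j).$$

Let $r_0=\epsilon/(4b)$. For real $a$ with $\|a\|\le r_0$, define

$$\Lambda(a)=\frac{\|a\|^2}2+\sum_j\log(1+a^\top v_j),\qquad\tilde v_j=\frac{v_j}{1+a^\top v_j}.$$

Then $\|\tilde v_j\|\le4b/3$ and

$$\sum_j\tilde v_j\tilde v_j^\top\preceq\frac{1-\epsilon}{(1-\epsilon/4)^2}I\preceq(1-\epsilon/2)I.$$

Moreover, $\nabla\Lambda(a)=a+\sum_j\tilde v_j$ and $\nabla^2\Lambda(a)=I-\sum_j\tilde v_j\tilde v_j^\top\succeq(\epsilon/2)I$. Fourier inversion of $e^{a^\top z}k(z)$ gives

$$k(z)=\frac{e^{\Lambda(a)-a^\top z}}{(2\pi)^d}\int e^{-\mathrm i\omega^\top(z-a)-\|\omega\|^2/2}\prod_j(1+\mathrm i\omega^\top\tilde v_j)\,d\omega.\tag{14}$$

Since $1\le|1+\mathrm it|\le e^{t^2/2}$ for real $t$, the modulus $B(\omega)$ of the integrand satisfies

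$$e^{-\|\omega\|^2/2}\le B(\omega)\le e^{-\epsilon\|\omega\|^2/4}.\tag{15}$$

Put $x=z-\sum_jv_j$ and $r_1=\epsilon r_0/2=\epsilon^2/(8b)$.

*The center.* Suppose $\|x\|<r_1$. When $\|a\|=r_0$,

$$a^\top(\nabla\Lambda(a)-z)\ge\epsilon r_0^2/2-r_0\|x\|>0.$$

So $\Lambda(a)-a^\top z$ attains its minimum over the ball at an interior point, where $z-a=\sum_j\tilde v_j$. Use this $a$ in (14). The phase of the integrand is

$$\Theta(\omega)=\sum_j\{\arctan(\omega^\top\tilde v_j)-\omega^\top\tilde v_j\},\qquad|\Theta(\omega)|\le\tfrac13\sum_j|\omega^\top\tilde v_j|^3\le b\|\omega\|^3.$$

The integral is real. By (15) and $\cos\Theta\ge1-\Theta^2/2$, it equals

$$\int B\cos\Theta\ \ge\ (2\pi)^{d/2}-\frac{b^2}2\int\|\omega\|^6e^{-\epsilon\|\omega\|^2/4}\,d\omega.$$

This is positive if $b_0$ is small enough. Hence $k(z)>0$.

*The tails.* Suppose $\|x\|\ge r_1$, and take $a=r_1x/\|x\|$. Since $\Lambda(a)\le\|a\|^2/2+a^\top\sum_jv_j$, (14) and (15) give

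$$|k(z)|\le Ce^{r_1^2/2-r_1\|x\|}\le Ce^{-r_1\|x\|/2}.$$

Choose $b_0$ so that also $r_1\ge1$. Then

$$\int k^-\le Ce^{-r_1^2/4}\int e^{-\|x\|/4}\,dx\le Ce^{-c/b^2}.\qquad■$$

*Proof* (of Lemma 2). For $m\ge1$, let $\varphi_m$ be the $\mathcal N(0,I/m)$ density. Then $k_m$ is the $m$-fold convolution of

$$(1-\mu^\top\nabla)\varphi_m(z)=(1+m\mu^\top z)\varphi_m(z).$$

By the Cauchy–Schwarz inequality, this function has $L^1$ norm at most $(1+m\|\mu\|^2)^{1/2}$. Hence $1\le\|k_m\|_1\le(1+m\|\mu\|^2)^{m/2}$.

Write $x=m/n\ge1$. Using $m!\ge(m/e)^m$, we get $p_m\|k_m\|_1\le e^{-mf(x)}$, where

$$f(x)=\frac{1-\epsilon}x-1-\log\frac{1-\epsilon}x-\frac12\log\Big(1+\frac{x\epsilon^2}2\Big).$$

We have $f(1)\ge\epsilon^2/2-\epsilon^2/4=\epsilon^2/4$. Also,

$$xf'(x)\ge1-\frac{1-\epsilon}x-\min\Big\{\frac12,\frac{x\epsilon^2}4\Big\}\ge0,$$

as one checks separately for $x\le2$ and $x\ge2$. Summing $e^{-m\epsilon^2/4}$ over $m>n$ gives the stated bound.

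The series $\sum_mp_mk_m$ therefore converges in $L^1$. Its Fourier transform is

$$e^{-\|\omega\|^2/2}\sum_mp_m(1+\mathrm i\omega^\top\mu)^m=e^{\mathrm i\nu\omega^\top\mu-\|\omega\|^2/2},$$

which is that of $\varphi(\cdot-\nu\mu)$. ■
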